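# Transform Codes for Acyclic Networks with Delay: An Unconditional Equivalence and the Exact Worst-Case Loss in Linear Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study linear network coding on acyclic networks with integer link delays, arbitrary demands and memoryless intermediate nodes. Bavirisetti, Abhinav, Prasad and Rajan showed that a feasible transform (DFT-based) network code exists if and only if some feasible network code satisfies an additional determinant condition. We remove that condition. We also show that transform codes, with packet size and block length allowed to grow, attain the entire linear capacity region, including the rates of time-varying codes. We then turn to networks in which the delays destroy the cancellation of interference. Let $\ell$ be the *skew depth* of the network. It is at most the largest number of merging nodes on a path, whatever the delays are. Transform codes asymptotically attain a fraction $1/(\ell+1)$ of every rate vector that is linearly achievable without delay. For every $\ell\ge1$ this fraction is the best possible for linear codes, even with vector and time-varying kernels, and even on multiple unicast networks with unit delays.

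## I. INTRODUCTION

Network coding originates in [1], and [2] gave its algebraic form for networks with and without delay. When intermediate nodes have memory, delays can be equalized and cost no rate. Without memory, a multicast code still works, but a network with general demands may become unsolvable [3]. The reason is that signals meant to cancel each other arrive at different times.

In [4], a cyclic prefix and a finite-field discrete Fourier transform (DFT) are used to split a network with delay into instantaneous networks. Theorem 3 of [4] states that a feasible transform code exists if and only if there is a feasible network code with $(D-1)\nmid f(D)$. Here $D$ is the delay variable and $f$ is the product of the sink determinants. The equivalence is still conditional in the journal version [5]. For networks where interference cannot be cancelled, [4] and [5] use interference alignment [6] to approach rate $1/2$ on certain networks with three unicast sessions. Feasibility of such alignment without delay is characterized in [7], [8].

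Theorem 3 of [4] thus asks two things of a code. Its interference must vanish identically in $D$, and $f(1)$ must be nonzero. We show that the second requirement can be dropped at no cost. We then find the exact worst-case cost of weakening the first to the single point $D=1$, that is, of assuming only a code for the delay-free network. Our results, all for linear codes with memoryless intermediate nodes, are the following.

- A feasible transform code exists if and only if a feasible network code exists (Theorem 1).
- Transform codes attain the same rate region as arbitrary linear block codes, which may be vector-valued, time-varying and precoded (Theorem 2).
- For any number of sources and any demands, transform codes attain $1/(\ell+1)$ times the delay-free linear region, where $\ell$ is the skew depth (Theorem 3).
- For no $\ell\ge1$ can this factor be increased (Theorem 4). In particular, the absence of memory can reduce the linear rate by an unbounded factor.

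The first two results have short proofs, and the last two are the main contribution.

Several ingredients come from elsewhere. Theorem 3 uses the monomial signal sets of Cadambe and Jafar [6]. The closest uses of these sets that we know are computation alignment [9] and aligned network diagonalization [10], both for wireless channels. Reading off one coefficient of an auxiliary parameter recalls Bini's conversion of approximate algorithms into exact ones [11]. The proof of Theorem 4 borrows the parametric maximization behind principal partitions [12], Szemerédi's energy increment argument [13], and the triangular structure exploited in ZigZag decoding [14].

Section II fixes the model, Section III proves the equivalences, and Section IV determines the loss due to delay. Section V lists limitations and open questions. Proofs are collected in the appendices.

*Notations:* All fields are finite and have a fixed characteristic $p$. The field with $q$ elements is $\mathbb F_q$. For a linear map $\pi$ and a subspace $U$, the image of $U$ is written $\pi(U)$.

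## II. SYSTEM MODEL

A network is a directed acyclic graph with independent messages, each generated at one source and demanded by some sinks. Sources have no incoming links and sinks have no outgoing links. Every link lies on a source–sink path. Link $e$ has an integer delay $d_e\ge0$ and carries one packet in $\mathbb F^N$ per time slot. The delay of a path is the sum of its link delays. Let $\Delta$ be the largest delay of a source–sink path, and let $d_{max}$ be the difference between the largest and the smallest.

### A. Block codes and transform codes

In a *linear block code* of length $T$, all signals vanish outside the slots $0,\dots,T-1$. Let $Z_e(t)$ be the packet delivered by $e$ in slot $t$. If $e$ leaves a source, then $Z_e(t)=X_e(t-d_e)$, where $X_e$ is any linear function of the messages of that source. Otherwise

$$Z_e(t)=\sum_{e':\,\mathrm{head}(e')=\mathrm{tail}(e)}\beta_{e',e}(t)\,Z_{e'}(t-d_e).\tag{1}$$

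The $N\times N$ matrices $\beta_{e',e}(t)$ are the *local encoding kernels* (LEKs). Equation (1) expresses that intermediate nodes have no memory. Each sink must recover its demands as a linear function of all the packets it receives. A message in $\mathbb F^k$ has rate $k/(NT)$. The delays are known when the code is designed.

For time-invariant LEKs, the transfer matrix $M(D)$ is the sum over paths of the product of the LEKs times $D^{\text{path delay}}$. Let $\alpha\in\mathbb F$ have order $n$. Following [4], the sources apply a DFT of length $n$ and add a cyclic prefix, which we take of length $\Delta$. The sinks discard the prefix and invert the DFT. In $n+\Delta$ slots this gives $n$ *bins*, one for each $\omega\in\{1,\alpha,\dots,\alpha^{n-1}\}$. Bin $\omega$ is a delay-free network in which link $e$ has gain $\omega^{d_e}$, so its transfer matrix is $M(\omega)$. A *transform code* is a block code of this form that encodes and decodes linearly in each bin separately.

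Let $\mathcal R_{del}$ and $\mathcal R_{tr}$ be the closures of the sets of rate vectors of linear block codes and of transform codes. The field, $N$ and the length are unrestricted. Let $\mathcal R_{inst}$ be the corresponding region for the delay-free network, where all $d_e=0$ and $T=1$. Stacking $T$ packets into one shows that

$$\mathcal R_{tr}\subseteq\mathcal R_{del}\subseteq\mathcal R_{inst}.$$

### B. Skew depth

Give each link an integer label $h(e)$. For consecutive links $e',e$, put

$$\sigma(e',e)=h(e')+d_e-h(e),$$

and call the pair *skewed* if $\sigma(e',e)\neq0$. The *skew depth* $\ell$ is the least integer such that, for some labelling, every source–sink path has at most $\ell$ skewed pairs.

Call an intermediate node *merging* if it has at least two incoming links. Let $L$ be the largest number of merging nodes on a path. Then

$$\ell\le\min(L,\,d_{max}).\tag{2}$$

To see this, let $h(e)$ be the least delay of a path that starts at a source and ends with $e$. Skewed pairs then occur only at merging nodes. Moreover $\sigma\ge0$, and the values of $\sigma$ along a source–sink path sum to at most $d_{max}$.

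## III. TRANSFORM CODES LOSE NOTHING

### A. Existence of a feasible transform code

This subsection uses the scalar setting of [4]. Here $N=1$ and the LEKs are time-invariant. Sources and sinks also have scalar LEKs, which are included in $M(D)$. For sink $j$, let $M'_j(D)$ be the square submatrix that corresponds to its demands, and put $f(D)=\prod_j\det M'_j(D)$.

The LEKs form a *feasible network code* if $f\ne0$ and every undemanded message has zero transfer function to each sink. They form a *feasible transform code of length $n>d_{max}$* if, for every bin $\omega$, we have $f(\omega)\neq0$ and all those transfer functions vanish at $\omega$.

*Theorem 1:* A feasible transform code exists if and only if a feasible network code exists. More precisely, suppose that a feasible network code over $\mathbb F_q$ has polynomial $f$. Let $n>d_{max}$, and let $\mathbb F_Q$ be an extension of $\mathbb F_q$ with $n\mid Q-1$ and $Q-1>n\deg f$. Then there is a feasible transform code of length $n$ over $\mathbb F_Q$.

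*Proof:* See Appendix A. ∎

*Remark 1:* Fix $j>\deg f$ with $p\nmid j$. Every sufficiently large power $Q$ of $q$ with $Q\equiv1\pmod j$ admits $n=(Q-1)/j$. So the field size can be linear in $n$, whereas Remark 3 of [4] works with an extension of degree at least $n$.

### B. The rate region of transform codes

Theorem 1 concerns only scalar, time-invariant codes that cancel all interference. With larger packets, these restrictions can also be removed.

*Theorem 2:* For every network, $\mathcal R_{tr}=\mathcal R_{del}$.

*Proof:* See Appendix B. ∎

## IV. NETWORKS WHERE DELAY DESTROYS ZERO INTERFERENCE

### A. Achieving a fraction $1/(\ell+1)$

The bins have transfer matrices $M(\omega)$, but a delay-free code is designed for $M(1)$. Repeating every packet $d_{max}+1$ times recovers $M(1)$, at a cost that grows with the delays. We instead extract many copies of $M(1)$ from every bin, using the following lemma.

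*Lemma 1:* Let $r\ge1$, $m\ge 0$, $p\nmid n$ and $\sigma_1,\dots,\sigma_m\in\mathbb Z$, and put $J=(\ell+1)(r+1)^m$. For every sufficiently large power $Q$ of $p$ with $n\mid Q-1$, there are $\theta\neq0$ and $\mu_1,\dots,\mu_m$ in $\mathbb F_{Q^J}$ with the following property. For each $\omega$ with $\omega^n=1$, put $\zeta_j=(\mu_j\omega^{\sigma_j}-1)/\theta$. Then the $J$ elements

$$\theta^b\zeta_1^{a_1}\cdots\zeta_m^{a_m},\qquad 0\le b\le\ell,\quad 0\le a_j\le r,\tag{3}$$

form a basis of $\mathbb F_{Q^J}$ over $\mathbb F_Q$.

*Proof:* See Appendix C. ∎

*Theorem 3:* For every network of skew depth $\ell$,

$$\frac1{\ell+1}\,\mathcal R_{inst}\subseteq\mathcal R_{tr}.$$

*Proof:* See Appendix D. ∎

By (2), a fraction $1/(L+1)$ is attained for all delays.

*Remark 2:* If the delay-free code is scalar, the LEKs constructed are time-invariant scalars in $\mathbb F_{Q^J}$. The intermediate nodes then work exactly as in [4]. Only the sources and sinks use the subfield $\mathbb F_Q$.

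*Example 1:* Take $K$ unicast sessions. Source $j$ has one outgoing link, whose head is joined to the tail of a common link $e$ and to a node $v_i$ for each $i\ne j$. The head of $e$ is joined to every $v_i$, and $v_i$ has one link to sink $i$. Routing cannot give all sessions a rate above $1/K$. Without delay, rate $1$ is attained by sending the sum of all messages on $e$ and subtracting at each $v_i$. For arbitrary delays, the source links can be labelled so that skewed pairs occur only at the nodes $v_i$. Hence $\ell\le1$, and every session can approach rate $1/2$, for every $K$.

### B. The fraction $1/(\ell+1)$ cannot be improved

*Theorem 4:* For every $\ell\ge1$ and $\epsilon>0$ there is a multiple unicast network with unit link delays and skew depth at most $\ell$ such that:

1) Without delay, every session attains rate $1$ by a scalar code over any field.
2) With delay, every linear block code gives some session a rate of at most $\frac1{\ell+1}+\epsilon$, whatever the field, the packet size and the length.

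We describe the network and state three lemmas, from which Appendix H derives the theorem.

*The network.* Let $C,s,B\ge2$ be integers. Put $\Gamma=\mathbb Z_C\times\mathbb Z_s$ and $\Omega=\Gamma^\ell$. For $\gamma=(c,r)$ with $0\le c<C$ and $0\le r<s$, put $d_\gamma=B^{1+cs+r}$, and call $c$ the *colour* of $\gamma$.

There is one session for each $(i,a)\in\Omega^2$, with message $W_{ia}$. There are *main links* $[l,v]$ for $0\le l\le\ell$ and $v\in\Omega$, and a *helper link* for each $i\in\Omega$. Each of these links has its own two end nodes. They are joined as follows.

- Every source $(i,a)$ has a link to the tail of $[0,i]$.
- For $1\le l\le\ell$, $v\in\Omega$ and $\gamma\in\Gamma$, a chain of $d_\gamma-1$ links joins the head of $[l-1,v]$ to the tail of $[l,v']$. Here $v'$ is $v$ with $\gamma$ added to its $l$th coordinate. We call this chain a *connection of type $\gamma$*.
- The head of $[0,j]$ has a link to the tail of helper link $i$ for every $i\ne j$.
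- Sink $(i,a)$ has incoming links from the head of $[\ell,a]$, from the head of helper link $i$, and from every source $(i,a')$ with $a'\ne a$.

Under the labelling used for (2), skewed pairs occur only at the tails of main links with $l\ge1$. So the skew depth is at most $\ell$.

There is exactly one path from $[0,i]$ to $[\ell,a]$. Without delay, let every intermediate node add its inputs, and write $w_i=\sum_aW_{ia}$. Then $[\ell,a]$ carries $\sum_jw_j$, and helper link $i$ carries $\sum_{j\neq i}w_j$. Sink $(i,a)$ obtains $w_i$ and hence $W_{ia}$. This proves part 1).

*Signals of a code.* Fix a linear block code. After shortening messages, we may assume that all have dimension $k$. Put $V=(\mathbb F^N)^T$ and $\nu=NT$. Let $\mathcal X$ be the space of message tuples. For $x\in\mathcal X$, let $z_u(x)\in V$ be the signal on main link $u$, and let $y_i(x)\in V$ be the signal on helper link $i$.

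For $u=[l,v]$, let $A(u)$ be the set of $i\in\Omega$ that agree with $v$ in coordinates $l+1,\dots,\ell$. We say that $x$ is *supported on* $A\subseteq\Omega$ if $W_{ia}=0$ whenever $i\notin A$. The signal $z_u$ depends only on the messages $W_{ia}$ with $i\in A(u)$.

Let $w$ be a main link at a level $l\ge1$. The sets $A(u)$ of its $|\Gamma|$ predecessors $u$ partition $A(w)$. By (1),

$$z_w=\sum_uG_{wu}z_u,\qquad (G_{wu}z)(t)=\beta_{wu}(t)\,z(t-d_\gamma),\tag{4}$$

where $\gamma$ is the type of the connection from $u$ to $w$ and the $\beta_{wu}(t)$ are matrices.

Let $\pi_{ia}:V\to\mathbb F^k$ be the part of the decoder of sink $(i,a)$ that acts on $z_{[\ell,a]}$. It has two properties.

- **(P1)** If $W_{ia}$ is the only nonzero message in $x$, then $\pi_{ia}z_{[\ell,a]}(x)=W_{ia}$. In particular, $k\le\nu$.
- **(P2)** If $z_{[0,i]}(x)=0$ and $y_i(x)=0$, then $\pi_{ia}z_{[\ell,a]}(x)=0$ for all $a$.

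Property (P1) holds because the other inputs of the sink vanish. For (P2), set $W_{ia'}=0$ for all $a'$. This changes no signal on a main link or a helper link. The other inputs of the sink now vanish, and so does its correct output.

*Lemma 2:* For every integer $m_0\ge1$ there is a subspace $\mathcal X^\circ\subseteq\mathcal X$ of codimension at most $2m_0\nu$ such that the average of $\dim\pi_{ia}z_{[\ell,a]}(\mathcal X^\circ)$ over $(i,a)\in\Omega^2$ is at most $\nu/m_0$.

*Proof:* See Appendix E. ∎

For each main link $u$, define

$$U_u=z_u(\mathcal X),\qquad K_u=\{z_u(x):x\in\mathcal X^\circ\text{ is supported on }A(u)\}.$$

Thus $U_u$ is the space of all signals on $u$, and $K_u\subseteq U_u$ consists of signals that most decoders almost annihilate. By (4), every connection satisfies

$$G_{wu}(U_u)\subseteq U_w,\qquad G_{wu}(K_u)\subseteq K_w.\tag{5}$$

*Densities.* For $0\le c\le C$, divide time into consecutive *$c$-intervals* of length $B^{1+cs}$, starting at slot $0$. Let $\mathcal L_c$ be the family of subspaces of $V$ that are direct sums of subspaces, each supported on one $c$-interval. It is closed under sums and intersections, and $\mathcal L_c\subseteq\mathcal L_{c+1}$. For a subspace $U\subseteq V$ and a real number $\tau$, put

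$$\phi_c(U,\tau)=\max_{Z\in\mathcal L_c}\{\dim(U\cap Z)-\tau\dim Z\},\qquad\Phi_c(U)=\int_0^1\phi_c(U,\tau)\,d\tau .$$

Then $\Phi_c(U)$ lies in $[0,\nu/2]$ and is nondecreasing in $c$. We always choose maximizers as step functions of $\tau$.

Informally, a maximizer is the region in which $U$ has density above $\tau$. Lemma 3 says that $U_u$ is denser than $K_u$ by the rate. Lemma 4 says that $K_w$ is about as dense as the spaces $U_u$ of the previous level. So $\ell+1$ increments of the rate must fit into density $1$.

*Lemma 3:* Let $K\subseteq U\subseteq V$. Let $\pi$ be a linear map on $V$ with $\pi(K)=0$ and $\dim\pi(U)=k'$. Let $X(\tau)$ and $Y(\tau)$ be maximizers for $\phi_c(U,\tau)$ and $\phi_c(K,\tau)$. Then

$$\int_0^1\dim\pi(U\cap X(\tau))\,d\tau\ \ge\ \int_0^1\dim\pi(U\cap Y(\tau))\,d\tau+\frac{k'^2}{\nu}.$$

*Proof:* See Appendix F. ∎

Fix a colour $c$ and a number $\delta\in(0,1)$. Let $X_u(\tau)$ and $Y_u(\tau)$ be maximizers in $\mathcal L_c$ for $U_u$ and $K_u$. Put

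$$\eta(U,\tau)=\phi_{c+1}(U,\tau)-\phi_c(U,\tau)\ge0.$$

For a connection from $u$ to $w$ and $\tau\in[\delta,1]$, let $\lambda_{wu}(\tau)$ be the rank of the map $X_u(\tau)\to V/Y_w(\tau-\delta)$ induced by $G_{wu}$.

The connections of colour $c$ between two consecutive levels split into $|\Omega|/s$ disjoint *blocks*. Each block is a complete bipartite graph with $s$ input links and $s$ output links. For each $r$, its connections of type $(c,r)$ form a perfect matching.

*Lemma 4:* For every block of colour $c$, every $r$ and every $\tau\in[\delta,1]$,

$$\sum_{\text{type }(c,r)}\lambda_{wu}(\tau)\le\frac{s\nu}B+\frac1\delta\Big(2m_0\nu+\frac{s^2\nu}B+\sum_u\eta(U_u,\tau)+\sum_w\eta(K_w,\tau-\delta)\Big).$$

The three sums run over the matching, the inputs and the outputs of the block, respectively.

*Proof:* See Appendix G. ∎

*Remark 3:* For general demands, the factor $1/(L+1)$ is also the best possible. Replace the sources $(i,a)$, $a\in\Omega$, by one source with a single link to the tail of $[0,i]$. Let all sinks $(i,a)$ demand its message. Then $L=\ell$. Properties (P1) and (P2) still hold, so the same proof applies.

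## V. DISCUSSION

Theorems 2–4 show that

$$\tfrac1{\ell+1}\mathcal R_{inst}\subseteq\mathcal R_{tr}=\mathcal R_{del}\subseteq\mathcal R_{inst},$$

and that $1/(\ell+1)$ is the largest constant valid for all networks of skew depth at most $\ell$. Particular networks may of course do better.

The rates in Theorems 2 and 3 are asymptotic. The packet size in Theorem 3 is exponential in the number of skewed pairs, and the networks in Theorem 4 are very large. Theorem 3 starts from a delay-free code, so it complements the three-session alignment results of [4], [5] and does not contain them. Finally, Theorem 4 is proved only for linear codes. We do not know whether nonlinear memoryless nodes can beat the factor $1/(\ell+1)$ on these networks.

## APPENDIX A
## PROOF OF THEOREM 1

Take a feasible network code, and let $\alpha\in\mathbb F_Q$ have order $n$. The group $\langle\alpha\rangle$ has $(Q-1)/n>\deg f$ cosets in $\mathbb F_Q^*$. So some coset $c\langle\alpha\rangle$ contains no root of $f$.

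Multiply every LEK that feeds link $e$ by $c^{d_e}$. This multiplies the gain of each path by $c^{\text{path delay}}$, so $M(D)$ becomes $M(cD)$. Zero entries remain zero, and $f(c\alpha^t)\ne0$ for all $t$. The new LEKs are therefore a feasible transform code. A suitable $Q$ exists for every $n$ with $p\nmid n$.

Conversely, take a feasible transform code. Clearly $f\neq0$. Each interfering transfer function is a power of $D$ times a polynomial of degree at most $d_{max}$. It vanishes at $n>d_{max}$ nonzero points, so it is zero. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Take a linear block code with parameters $N,T$ and signals $Z_e(t)$. Let $p\nmid n$. Extend the field so that it contains an element of order $n$. This preserves decodability.

Use packets that consist of $T$ compartments in $\mathbb F^N$. Define time-invariant LEKs as follows. Compartment $t$ on $e$ is the sum over $e'$ of $\beta_{e',e}(t)$ times compartment $t-d_e$ on $e'$. Compartments of negative index are read as zero. In bin $\omega$, the compartments then satisfy

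$$\hat Z_e[t]=\omega^{d_e}\sum_{e'}\beta_{e',e}(t)\,\hat Z_{e'}[t-d_e].$$

In each bin, the sources encode fresh messages so that $\hat Z_e[t]=\omega^tZ_e(t)$ on their outgoing links. By (1) and induction, this identity holds on every link. Each sink removes the factors $\omega^t$ and applies its original decoder.

The rates are $n/(n+\Delta)$ times the original ones. Letting $n\to\infty$ gives $\mathcal R_{del}\subseteq\mathcal R_{tr}$. ∎

## APPENDIX C
## PROOF OF LEMMA 1

Regard $\xi=(\theta,\mu_1,\dots,\mu_m)$ as a tuple of variables. Multiplying the expressions (3) by $\theta^{mr}$ gives polynomials $P_{\omega,1},\dots,P_{\omega,J}$ over $\mathbb F_Q$, of degree at most $\ell+mr$. They are distinct monomials in the coordinates $\theta$ and $\mu_j\omega^{\sigma_j}-1$. Hence they are linearly independent over the algebraic closure.

Take $J$ independent copies $\xi_0,\dots,\xi_{J-1}$ of the variables, and let $\theta_0$ be the first entry of $\xi_0$. By the linear independence, the polynomial

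$$\Psi=\theta_0\prod_{\omega^n=1}\det\big[P_{\omega,u}(\xi_v)\big]_{u,v}$$

is nonzero. Its degree in each variable is at most $n(\ell+mr)+1$. Let $Q$ exceed this number.

Substitute $\xi_v=\xi^{Q^v}$, coordinatewise. By uniqueness of base-$Q$ expansions, distinct monomials stay distinct, and all exponents are less than $Q^J$. So the resulting polynomial is nonzero at some $\xi\in\mathbb F_{Q^J}^{m+1}$.

At this point $\theta\ne0$. Also, for every $\omega$, the matrix with entries $P_{\omega,u}(\xi^{Q^v})=P_{\omega,u}(\xi)^{Q^v}$ is nonsingular. An $\mathbb F_Q$-linear relation among the $P_{\omega,u}(\xi)$ would survive the maps $x\mapsto x^{Q^v}$ and make this matrix singular. Hence the $J$ elements (3) are independent over $\mathbb F_Q$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

Take a delay-free code over $\mathbb F$ with packet size $N$, message dimensions $k_i$ and transfer matrix $M(1)$. Fix a labelling $h$ that attains $\ell$. Number its skewed pairs $1,\dots,m$, and let $\sigma_j$ be the value of $\sigma$ on pair $j$.

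Fix $r$ and $n$ with $p\nmid n$, and apply Lemma 1 with $\mathbb F\subseteq\mathbb F_Q$. Use packets in $\mathbb F_{Q^J}^N\cong\mathbb F_Q^{NJ}$. Multiply the LEK of skewed pair $j$ by $\mu_j$, and leave the other LEKs unchanged.

A path with first link $e_0$ and last link $e_1$ has delay

$$\big(d_{e_0}-h(e_0)\big)+h(e_1)+\sum_{j\text{ on the path}}\sigma_j .$$

In bin $\omega$, the first two terms give scalar factors that the source and the sink remove. What remains is the delay-free network with the LEK of pair $j$ multiplied by

$$\mu_j\omega^{\sigma_j}=1+\theta\zeta_j .$$

A path contains at most $\ell$ skewed pairs, each at most once. Hence the remaining transfer matrix is

$$M(1)+\sum_{b=1}^{\ell}\theta^bM_b(\zeta_1,\dots,\zeta_m),\tag{6}$$

where each $M_b$ is a polynomial matrix over $\mathbb F$ of degree at most one in each $\zeta_j$.

For every $a\in\{0,\dots,r-1\}^m$, the sources apply their delay-free encoders to fresh messages over $\mathbb F_Q$. Let $X_a$ be the resulting input vector. The sources send $\sum_a\zeta^aX_a$, where $\zeta^a=\prod_j\zeta_j^{a_j}$. Each source can form its own coordinates of this vector.

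By (6), the output is an $\mathbb F_Q$-linear combination of the basis elements (3), and the coefficient of $\theta^0\zeta^a$ is $M(1)X_a$. Each sink reads off its coordinates of this coefficient and applies its delay-free decoder. Message $i$ therefore has rate

$$\frac n{n+\Delta}\cdot\frac{r^m}{(\ell+1)(r+1)^m}\cdot\frac{k_i}N .$$

Letting $r,n\to\infty$ and taking closures proves the theorem. ∎

## APPENDIX E
## PROOF OF LEMMA 2

Choose $i_1,\dots,i_{m_0}$ independently and uniformly from $\Omega$. Put $N_{a,j}=\bigcap_{j'\le j}\ker\pi_{i_{j'}a}$, with $N_{a,0}=V$. Then

$$\dim\pi_{i_{j+1}a}(N_{a,j})=\dim N_{a,j}-\dim N_{a,j+1}.$$

The sum of these terms over $0\le j<m_0$ is at most $\nu$. Average over $a$ and take expectations. We obtain some $j<m_0$ and some outcome $i_1,\dots,i_j$ for which the average of $\dim\pi_{ia}(N_{a,j})$ over $(i,a)$ is at most $\nu/m_0$.

Let $\mathcal X^\circ$ consist of all $x$ with $z_{[0,i]}(x)=y_i(x)=0$ for $i\in\{i_1,\dots,i_j\}$. Its codimension is at most $2m_0\nu$. By (P2), $z_{[\ell,a]}(\mathcal X^\circ)\subseteq N_{a,j}$ for every $a$. ∎

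## APPENDIX F
## PROOF OF LEMMA 3

We omit the index $c$. For any subspace $S$, we have $\phi(S,\tau)=\dim S-\tau\nu$ when $\tau\le0$. When $\tau>1$, the only maximizer is $0$. The function $\phi(S,\cdot)$ is piecewise linear, and away from its breakpoints its slope is minus the dimension of any maximizer. So the dimension of a maximizer has integral $\dim S$ over $(0,\infty)$.

Put $U'=U\cap\ker\pi$ and $\kappa=k'/\nu$. Then $K\subseteq U'$ and $\dim U-\dim U'=k'$.

We first show that $U'$ has a maximizer $Y'(\tau)$ containing $Y(\tau)$. Write $F_S(Z)=\dim(S\cap Z)-\tau\dim Z$, and let $Z$ maximize $F_{U'}$. Then

$$F_{U'}(Y+Z)-F_{U'}(Z)\ge F_{U'}(Y)-F_{U'}(Y\cap Z)\ge F_K(Y)-F_K(Y\cap Z)\ge0 .$$

The first inequality holds because $U'\cap(Y+Z)\supseteq(U'\cap Y)+(U'\cap Z)$. The second holds because $(K\cap Y)/(K\cap Y\cap Z)$ embeds in $(U'\cap Y)/(U'\cap Y\cap Z)$. So we may take $Y'=Y+Z$.

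Using $X(\tau)$ as a candidate for $U'$ gives

$$\phi(U',\tau-\kappa)\ge\phi(U,\tau)-\dim\pi(U\cap X(\tau))+\kappa\dim X(\tau).$$

Integrate over $\tau>0$. The left side gives $\Phi(U')+\kappa\dim U'+\nu\kappa^2/2$. Hence

$$\int_0^1\dim\pi(U\cap X(\tau))\,d\tau\ge\Phi(U)-\Phi(U')+\frac{k'^2}{2\nu}.\tag{7}$$

Using $Y'(\tau)$ as a candidate for $U$ gives

$$\phi(U,\tau+\kappa)\ge\phi(U',\tau)+\dim\pi(U\cap Y'(\tau))-\kappa\dim Y'(\tau).$$

Integrate over $\tau>0$ again. Since $\phi(U,\tau)\ge\dim U-\tau\nu$ on $[0,\kappa]$, the left side gives at most $\Phi(U)-\kappa\dim U+\nu\kappa^2/2$. Hence

$$\Phi(U)-\Phi(U')\ge\int_0^1\dim\pi(U\cap Y'(\tau))\,d\tau+\frac{k'^2}{2\nu}.\tag{8}$$

The lemma follows from (7), (8) and $Y\subseteq Y'$. ∎

## APPENDIX G
## PROOF OF LEMMA 4

Write $X_u=X_u(\tau)$ and $Y_w=Y_w(\tau-\delta)$. Write time slots in base $B$. A connection of type $(c,r')$ adds $1$ to the digit in position $1+cs+r'$.

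Let $G'_{wu}$ be obtained from $G_{wu}$ by first erasing the input slots in which that digit equals $B-1$. There are at most $T/B$ such slots in $[0,T)$, so

$$\operatorname{rank}(G_{wu}-G'_{wu})\le\nu/B.\tag{9}$$

The map $G'_{wu}$ produces no carry. It raises that one digit by $1$ and changes no other. In particular, it maps every $(c+1)$-interval into itself.

Let

$$\hat G:\bigoplus_uX_u\to\bigoplus_wV/Y_w$$

be the map with components induced by the $G'_{wu}$, and let $R$ be its rank. Its domain, its codomain and the map itself all split as direct sums over the $(c+1)$-intervals. Put $E=\hat G\big(\bigoplus_u(U_u\cap X_u)\big)$.

*Step 1: $R$ bounds the matching.* Define the grade of a slot as the sum of its digits in the positions $1+cs+r'$ with $0\le r'<s$ and $r'\ne r$. The grade is constant on $c$-intervals. So every $X_u$ and every $V/Y_w$ is the direct sum of its parts of fixed grade.

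The maps $G'_{wu}$ of type $(c,r)$ preserve the grade, and all the others raise it by one. Thus $\hat G$ is block triangular with respect to the grade. Its diagonal part is the direct sum of the $s$ maps of the matching. The rank of a block triangular matrix is at least the rank of its diagonal part. By (9),

$$R\ge\sum_{\text{type }(c,r)}\lambda_{wu}(\tau)-\frac{s\nu}B.\tag{10}$$

*Step 2: a lower bound on $\dim E$.* Order the inputs, and put

$$P_u=\Big\{z\in X_u:\hat Gz\in\hat G\Big(\bigoplus_{u'<u}X_{u'}\Big)\Big\}.$$

Then $P_u\in\mathcal L_{c+1}$ and $R=\sum_u(\dim X_u-\dim P_u)$.

Build $E$ by adding the images of the spaces $U_u\cap X_u$ in order. Input $u$ increases the dimension by at least $\dim(U_u\cap X_u)-\dim(U_u\cap P_u)$. Since $P_u$ is a candidate for $\phi_{c+1}(U_u,\tau)$, this difference is at least $\tau(\dim X_u-\dim P_u)-\eta(U_u,\tau)$. Therefore

$$\dim E\ge\tau R-\sum_u\eta(U_u,\tau).\tag{11}$$

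*Step 3: an upper bound on $\dim E$.* The sets $A(u)$ of the inputs are disjoint. So $x\mapsto(z_u(x))_u$ maps the message tuples supported on $\bigcup_uA(u)$ onto $\bigoplus_uU_u$. Those tuples that lie in $\mathcal X^\circ$ map onto a subspace of codimension at most $2m_0\nu$. For such an $x$, (4) gives

$$\sum_uG_{wu}z_u(x)=z_w(x)\in K_w$$

for every output $w$.

By (9), the further conditions $G_{wu}z_u=G'_{wu}z_u$ for all $u,w$ have codimension at most $s^2\nu/B$. Hence $E$ has a subspace $E_0$ of codimension at most $2m_0\nu+s^2\nu/B$ that lies in $\bigoplus_w(K_w+Y_w)/Y_w$.

Order the outputs. Consider the vectors in the image of $\hat G$ whose components before $w$ vanish. Write the space of their $w$-components as $Q_w/Y_w$, with $Y_w\subseteq Q_w\subseteq V$. Then $Q_w\in\mathcal L_{c+1}$ and $R=\sum_w(\dim Q_w-\dim Y_w)$.

Filter $E_0$ in the same way. Its $w$th quotient embeds in

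$$\big(Q_w\cap(K_w+Y_w)\big)/Y_w=\big((K_w\cap Q_w)+Y_w\big)/Y_w ,$$

which has dimension $\dim(K_w\cap Q_w)-\dim(K_w\cap Y_w)$. Since $Q_w$ is a candidate for $\phi_{c+1}(K_w,\tau-\delta)$, this is at most $(\tau-\delta)(\dim Q_w-\dim Y_w)+\eta(K_w,\tau-\delta)$. Therefore

$$\dim E\le(\tau-\delta)R+\sum_w\eta(K_w,\tau-\delta)+2m_0\nu+\frac{s^2\nu}B.\tag{12}$$

Together, (11) and (12) bound $\delta R$. Substituting this bound in (10) proves the lemma. ∎

## APPENDIX H
## PROOF OF THEOREM 4

It remains to prove part 2). We may assume $\epsilon<1$. Put $\delta=\epsilon/(3(\ell+1))$, and choose integers, in this order, with

$$C\ge\frac{4(\ell+1)}{\delta^2},\qquad m_0\ge\frac{C^\ell}\delta,\qquad s\ge\frac{8\ell m_0}{\delta^2},\qquad B\ge\frac{4\ell s}{\delta^2}.\tag{13}$$

These parameters do not depend on the code.

*Choice of a colour.* There are $(\ell+1)|\Omega|$ main links. So the sum $\sum_u(\Phi_c(U_u)+\Phi_c(K_u))$ lies in $[0,(\ell+1)|\Omega|\nu]$. It is nondecreasing in $c$. Hence some $c<C$ satisfies

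$$\sum_u\int_0^1\big(\eta(U_u,\tau)+\eta(K_u,\tau)\big)\,d\tau\le\frac{(\ell+1)|\Omega|\nu}C.\tag{14}$$

Fix this colour.

*A random route.* Start at $u_0=[0,i]$ with $i$ uniform. Follow connections of types $(c,r_1),\dots,(c,r_\ell)$, with the $r_l$ independent and uniform. This gives main links $u_0,\dots,u_\ell$, where $u_\ell=[\ell,a]$. Put

$$\Lambda=\sum_{l=1}^\ell\int_\delta^1\lambda_{u_lu_{l-1}}(\tau)\,d\tau,\qquad g=\dim\pi_{ia}(K_{u_\ell}).$$

At each level, the route uses a uniformly distributed connection of colour $c$. There are $\ell|\Omega|/s$ blocks. Each main link is an input of at most one block and an output of at most one. Lemma 4, (14) and (13) therefore give

$$\mathbb E\Lambda\le\nu\Big(\frac\ell B+\frac1\delta\Big(\frac{2\ell m_0}s+\frac{\ell s}B+\frac{\ell+1}C\Big)\Big)\le\delta\nu .$$

The pair $(i,a)$ is uniform on a subset of $\Omega^2$ of density $C^{-\ell}$, and $K_{u_\ell}=z_{[\ell,a]}(\mathcal X^\circ)$. So Lemma 2 gives

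$$\mathbb Eg\le C^\ell\nu/m_0\le\delta\nu .$$

*The inequality along one route.* Let $\pi_\ell$ be $\pi_{ia}$ followed by the quotient map onto $\mathbb F^k/\pi_{ia}(K_{u_\ell})$. This quotient has dimension $k'=k-g$. Define $\pi_{l-1}=\pi_lG_{u_lu_{l-1}}$ for $l=\ell,\dots,1$.

By (5), $\pi_l(K_{u_l})=0$ for every $l$. By (P1), $\pi_0$ maps $U_{u_0}$ onto the quotient. By (5) again, every $\pi_l(U_{u_l})$ then has dimension $k'$. Put

$$I_l=\int_0^1\dim\pi_l\big(U_{u_l}\cap X_{u_l}(\tau)\big)\,d\tau,\qquad I'_l=\int_0^1\dim\pi_l\big(U_{u_l}\cap Y_{u_l}(\tau)\big)\,d\tau .$$

Lemma 3 gives

$$I_l-I'_l\ge k'^2/\nu,\qquad 0\le l\le\ell.\tag{15}$$

Let $\tau\in[\delta,1]$. The space $U_{u_{l-1}}\cap X_{u_{l-1}}(\tau)$ has a subspace of codimension at most $\lambda_{u_lu_{l-1}}(\tau)$ that $G_{u_lu_{l-1}}$ maps into $U_{u_l}\cap Y_{u_l}(\tau-\delta)$. The range $\tau<\delta$ contributes at most $\delta\nu$ to $I_{l-1}$. Hence

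$$I_{l-1}\le I'_l+\delta\nu+\int_\delta^1\lambda_{u_lu_{l-1}}(\tau)\,d\tau,\qquad1\le l\le\ell.\tag{16}$$

Sum (15) over $l$, and use (16), $I'_0\ge0$ and $I_\ell\le k$. This gives

$$(\ell+1)\,k'^2/\nu\le k+\ell\delta\nu+\Lambda .$$

*Conclusion.* Let $\rho=k/\nu$ be the rate. Since $k\le\nu$, we have $k'^2\ge k^2-2\nu g$. Taking expectations and dividing by $\nu$ gives

$$(\ell+1)(\rho^2-2\delta)\le\rho+(\ell+1)\delta,$$

that is, $\rho\big(\rho-\frac1{\ell+1}\big)\le3\delta$. If $\rho>1/(\ell+1)$, it follows that

$$\rho-\frac1{\ell+1}\le3(\ell+1)\delta=\epsilon .$$

So the smallest session rate is at most $\frac1{\ell+1}+\epsilon$. ∎
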